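# Tails of Sums of Independent Bernoulli Random Variables Cross No More Often Than Their Sorted Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that if the sorted parameter vectors of two sums of independent Bernoulli random variables cross $k$ times, then their tail probabilities cross at most $k$ times. For parameters in $(0,1)$, the same holds for the ratios of consecutive point probabilities. Newton's inequalities are the case in which one vector is constant. For a fixed number of summands, we deduce the best possible bounds on each tail probability when any set of the others is prescribed in $(0,1)$. We also deduce the best possible bounds on ratios of point probabilities, given positive ratios on any set of points that includes two consecutive ones. For weighted sums of independent gamma variables with a common shape $\alpha$, the bound of $k\ge1$ crossings holds for all weights if and only if $\alpha$ is an integer or $\alpha\ge k$.

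*Key words:* Bernoulli random variable, tail probability, Newton's inequalities, total positivity

---

## 1 Classical Comparisons

Let $\mathcal D$ be the set of vectors $p=(p_1,\dots,p_n)$ with $1\ge p_1\ge\dots\ge p_n\ge0$. For $p\in\mathcal D$, let $X_p$ be a sum of independent Bernoulli random variables with these parameters, and write

$$G_p(z)=\prod_{i=1}^n(1-p_i+p_iz)=\sum_{j=0}^nf_j(p)z^j,\qquad T_m(p)=P\{X_p\ge m\}.$$

Let $f(p)=(f_j(p))_{j=0}^n$ and $T(p)=(T_m(p))_{m=1}^n$. When $p\in(0,1)^n$, let $\rho(p)$ be the vector of ratios $\rho_j(p)=f_j(p)/f_{j-1}(p)$, for $1\le j\le n$. Sums of different lengths are compared by appending zero parameters. We write $S(x)$ for the number of sign changes in a vector $x$ after its zero entries are deleted.

The usual Chernoff bound depends on $p$ only through $\sum p_i$. To account for the variation among the parameters, Xia (2008) brought $\sum p_i^2$ into the bound by estimating $G_p$. Generating functions and tails are related by

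$$G_p(z)-G_q(z)=(z-1)\sum_{m=1}^n\big(T_m(p)-T_m(q)\big)z^{m-1}.\tag{1}$$

For $p\ne q$, Descartes' rule shows that the number of positive zeros of the sum in (1) is a lower bound for $S(T(p)-T(q))$. This can prove that two tails cross, but not that they stop crossing. We will prove the upper bound

$$S\big(T(p)-T(q)\big)\le S(p-q)\qquad\text{for all }p,q\in\mathcal D.\tag{2}$$

The earlier results that we know concern a single crossing. When $q$ is constant and the means agree, Hoeffding (1956) showed that the tails cross only at the mean. For constant $q$, Newton's inequalities control $\rho(p)-\rho(q)$, and Boland, Singh and Cukic (2002) determined when the tails do not cross. Gleser (1975) ordered the tails outside a central window when one vector majorizes the other. Tang and Tang (2019) survey this work. Inequality (2) applies to any two vectors, but it counts the crossings without locating them.

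For weighted gamma sums, Diaconis and Perlman (1990) conjectured that majorization of the weights forces a unique crossing. Yu (2017) proved this for shape $\alpha\ge1$ and disproved it for $\alpha<1$. Section 4 finds the corresponding threshold for every number of crossings of the weights.

## 2 Crossing Bound Using the Gale–Nikaidô Theorem

For $r\ge1$ and $s=\pm1$, let $A(r,s)$ be the alternating sequence of $r$ signs that ends in $s$. A vector *contains* $A(r,s)$ if it has a subsequence of nonzero entries with these signs. The *blocks* of a nonzero vector are the sets of indices obtained by deleting the zero entries and cutting at each sign change.

A matrix is $\mathrm{TN}_r$ if its minors of order at most $r$ are nonnegative, and TN if all its minors are. Both properties are preserved by products. We use three known facts.

- **(F1)** Let $H:[0,1]^b\to\mathbb R^b$ be continuously differentiable, with all principal minors of its Jacobian positive everywhere. Then $H(1,\dots,1)\le H(0,\dots,0)$ cannot hold in every coordinate (Gale and Nikaidô, 1965, Theorem 3).
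- **(F2)** If $\sum v_jz^j$ is a product of linear factors with nonnegative coefficients, then the matrix $(v_{m-l})_{m,l}$ is TN, being a product of nonnegative bidiagonal matrices. Here $v_j=0$ outside the range of the sum.
- **(F3)** If the first column of a TN matrix consists of ones, then replacing each row after the first by its difference from the preceding row gives a TN matrix. Also, every TN matrix is a limit of matrices whose minors are all positive (Whitney, 1952).

For linear maps, the next lemma is the classical variation diminishing property (Karlin, 1968). The nonlinear case does not follow by integrating along a segment, because an average of TN matrices need not be TN.

**Lemma 2.1** *Let $I$ be an open interval, and let $\mathcal K$ be either the set of nonincreasing or the set of nondecreasing vectors in $I^n$. Let $F:I^n\to\mathbb R^N$ be continuously differentiable, with a $\mathrm{TN}_r$ Jacobian at every point of $\mathcal K$. If $x,y\in\mathcal K$ and $F(x)-F(y)$ contains $A(r,s)$, then so does $x-y$.*

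**Proof:** Suppose not. Let $B_1,\dots,B_b$ be the blocks of $x-y$, with signs $s_1,\dots,s_b$. Either $b<r$, or $b=r$ and $s_b=-s$. In both cases there are $j_1<\dots<j_b$ with

$$s_l\big(F_{j_l}(x)-F_{j_l}(y)\big)<0,\qquad 1\le l\le b.\tag{3}$$

For $t\in[0,1]^b$, put $x_i(t)=y_i+t_l(x_i-y_i)$ if $i\in B_l$, and $x_i(t)=y_i$ if $i$ is in no block. We claim that $x(t)\in\mathcal K$. If $x_i-y_i$ and $x_{i+1}-y_{i+1}$ do not have strictly opposite signs, then $(x_i(t),x_{i+1}(t))$ is a convex combination of $(x_i,x_{i+1})$ and $(y_i,y_{i+1})$. Otherwise the gap $x_i(t)-x_{i+1}(t)$ is monotone in the same direction in both of the variables on which it depends. In either case the gap lies between the corresponding gaps of $x$ and $y$, which proves the claim.

Define $H_l(t)=s_lF_{j_l}(x(t))+\varepsilon t_l$. The Jacobian of $H$ is $\Sigma JW\Sigma+\varepsilon\,\mathrm{Id}$. Here $\Sigma=\mathrm{diag}(s_l)$, the matrix $J$ consists of rows $j_1,\dots,j_b$ of the Jacobian of $F$, and $W_{il}=|x_i-y_i|\mathbf 1\{i\in B_l\}$.

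Since the blocks are disjoint and ordered, $W$ is TN. As $b\le r$, the principal minors of $JW$ are nonnegative, and conjugation by $\Sigma$ does not change them. Adding $\varepsilon\,\mathrm{Id}$ makes them positive. For small $\varepsilon>0$, (3) now contradicts (F1). ∎

**Lemma 2.2** *The Jacobian of $p\mapsto(\log\rho_j(p))_{j=1}^n$ is TN at every $p\in\mathcal D\cap(0,1)^n$.*

**Proof:** Let $\pi_{ji}$ be the probability that the $i$th summand equals one, given $X_p=j$. Differentiation gives

$$\frac{\partial\log f_j}{\partial p_i}=\frac{\pi_{ji}-p_i}{p_i(1-p_i)},\qquad \frac{\partial\log\rho_j}{\partial p_i}=\frac{\pi_{ji}-\pi_{j-1,i}}{p_i(1-p_i)}.$$

Put $p_0=1$ and $\pi_{j0}=1$. By (F3), it suffices to show that $(\pi_{ji})_{j,i=0}^n$ is TN. We have $f_j\pi_{ji}=p_iL_{ji}$, where $L_{ji}$ is the coefficient of $z^j$ in

$$\prod_{0\le l\le n,\ l\ne i}(1-p_l+p_lz).$$

So it suffices to show that $L$ is TN.

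Fix columns $i_1<\dots<i_r$. Their polynomials share the factor $V(z)=\sum v_jz^j$, the product over all $l\notin\{i_1,\dots,i_r\}$. Let $C$ be the $r\times r$ coefficient matrix of the quotients. The minor of $L$ on these columns and on rows $j_1<\dots<j_r$ equals

$$\det(v_{j_a-b})_{1\le a\le r,\ 0\le b<r}\cdot\det C.$$

The first factor is nonnegative by (F2). Expanding the quotients in powers of $z-1$ does not change $\det C$, and turns $C$ into the Jacobian of the elementary symmetric functions of $p_{i_1},\dots,p_{i_r}$. Hence $\det C=\prod_{a<b}(p_{i_a}-p_{i_b})\ge0$. ∎

**Theorem 2.3** *Let $p,q\in\mathcal D$. Each of the following implies that $p-q$ contains $A(r,s)$.*

*(i) $p,q\in(0,1)^n$, and $\rho(p)-\rho(q)$ contains $A(r,s)$.*

*(ii) For some $c>0$, $f(p)-cf(q)$ contains $A(r+1,s)$.*

*(iii) $T(p)-T(q)$ contains $A(r,s)$.*

*In particular, (2) holds, and $S(f(p)-cf(q))\le S(p-q)+1$ for every $c>0$. If $p,q\in(0,1)^n$, then $S(\rho(p)-\rho(q))\le S(p-q)$.*

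**Proof:** Case (i) follows from Lemmas 2.1 and 2.2.

In case (ii), apply the map $u\mapsto\varepsilon+(1-2\varepsilon)u$ to all parameters. For small $\varepsilon>0$ this preserves the hypothesis and the signs of $p-q$, so we may assume $p,q\in(0,1)^n$. Suppose $\ell_j=\log(f_j(p)/(cf_j(q)))$ has alternating signs $s_0,\dots,s_r=s$ at $j_0<\dots<j_r$. Then $\ell_{j_l}-\ell_{j_{l-1}}$ has sign $s_l$. So does one of the increments $\ell_j-\ell_{j-1}=\log\rho_j(p)-\log\rho_j(q)$ with $j_{l-1}<j\le j_l$. Thus (i) holds.

In case (iii), suppose $d_m=T_m(p)-T_m(q)$ has alternating signs $s_1,\dots,s_r=s$ at $m_1<\dots<m_r$. Put $m_0=0$, $m_{r+1}=n+1$ and $s_0=-s_1$. Since $d_0=d_{n+1}=0$, the sum

$$\sum_{m_l\le j<m_{l+1}}\big(f_j(p)-f_j(q)\big)=d_{m_l}-d_{m_{l+1}}$$

has sign $s_l$ for $0\le l\le r$. Thus (ii) holds with $c=1$.

The last assertions follow because a vector has more than $k$ sign changes exactly when it contains both $A(k+1,+)$ and $A(k+1,-)$. ∎

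The bound (2) is attained for every pattern of signs $s_1,\dots,s_n$. Take $q_i=\varepsilon^i$ and $p_i=\varepsilon^i\exp(s_i2^i)$. As $\varepsilon\to0$, $\log(T_m(p)/T_m(q))$ tends to $\sum_{i\le m}s_i2^i$, which has sign $s_m$.

If $q$ is constant, then $p-q$ never contains $(-,+)$. Since the constant is arbitrary, case (i) says that $j\rho_j(p)/(n-j+1)$ is nonincreasing in $j$. These are Newton's inequalities.

Together with (1), the theorem gives exact counts. If $p\ne q$ have the same first $k$ power sums, then $(z-1)^{k+1}$ divides $G_p-G_q$. If also $S(p-q)\le k$, the tails therefore cross exactly $k$ times.

A limiting case concerns the first bound of Xia (2008). Let $0<p_i<1$, $a=\sum p_i^2$ and $\lambda=\sum p_i(1-p_i)$. That bound is the Chernoff bound of $Y=a+\mathrm{Poisson}(\lambda)$. Suppose $a$ is an integer, and let $q$ consist of $a$ ones and $N$ entries $\lambda/N$. For large $N$, $p-q$ does not contain $(+,-,+)$. Letting $N\to\infty$, we see that the sequence $T_m(p)-P\{Y\ge m\}$ does not contain it either. This sequence is nonzero, and it is orthogonal to $1$ and $m$ because the means and variances agree. Hence it changes sign exactly twice, in the order $-,+,-$.

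## 3 Best Possible Bounds Using a Perturbation of the Roots

Put $p_0=1$ and $p_{n+1}=0$, and let $(s_1,\dots,s_r)=A(r,s)$. Indices $i_1<\dots<i_r$ in $\{1,\dots,n\}$ form a *free system* of type $A(r,s)$ at $p$ if

$$p_{i_l-1}>p_{i_l}\ \text{ when } s_l=+,\qquad p_{i_l}>p_{i_l+1}\ \text{ when } s_l=-.$$

Any $q\in\mathcal D$ other than $p$ yields a free system with the signs of the blocks of $q-p$: take the first index of each positive block and the last index of each negative block. Indeed, at the first index $i$ of a positive block, $p_{i-1}\ge q_{i-1}\ge q_i>p_i$. The other case is symmetric.

Given a free system, put $s_0=-s_1$, and let $V(z)=\sum v_jz^j$ be the product of the factors of $G_p$ whose indices are outside the system.

**Lemma 3.1** *Fix a free system at $p\in\mathcal D$. Let $Q(z)=\sum_{l=0}^rQ_lz^l$ be nonzero, with $s_lQ_l\ge0$ for all $l$. For small $\delta>0$, there is $p^\delta\in\mathcal D$ such that*

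$$G_p+\delta QV=(1+\delta Q(1))\,G_{p^\delta}.\tag{4}$$

*It agrees with $p$ outside the system, satisfies $s_l(p^\delta_{i_l}-p_{i_l})\ge0$, and tends to $p$ as $\delta\to0$.*

**Proof:** Define

$$u(x)=\prod_{l=1}^r(x-p_{i_l}),\qquad w(x)=\sum_{l=0}^rQ_l(x-1)^lx^{r-l}.$$

Then $s_1w<0$ on $(0,1)$. We follow the roots of $u+\delta w$.

At a simple root $p_{i_l}$ of $u$, the derivative $u'$ has sign $(-1)^{l-1}$. The root stays fixed if $w$ vanishes there. Otherwise it moves in the direction of $-w/u'$, which is $s_l$.

If two selected entries are equal, the definition of a free system forces the first to have sign $+$ and the second to have sign $-$. Hence a multiple root of $u$ is a double root $p_{i_l}=p_{i_{l+1}}\in(0,1)$, with $s_l=+$. On both sides of it, $u$ has sign $(-1)^{l-1}=s_1$, which is opposite to the sign of $w$. So it splits into two real roots, one on each side.

Use the perturbed roots as the entries $p^\delta_{i_l}$. Since the system is free, $p^\delta\in\mathcal D$ for small $\delta$. We have $u+\delta w=(1+\delta Q(1))\prod_l(x-p^\delta_{i_l})$. Substituting $x=1/(1-z)$ and multiplying by $(1-z)^rV(z)$ gives (4). ∎

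We use two choices of $Q$. Let the numbers $\beta_l$ satisfy $s_l\beta_l\ge0$ and not all vanish. By (1), the choice $Q=(z-1)\sum_{l=1}^r\beta_lz^{l-1}$ gives

$$T_m(p^\delta)=T_m(p)+\delta\sum_{l=1}^rv_{m-l}\beta_l.\tag{5}$$

The choice $Q=\sum_{l=0}^r\beta_lz^l$ gives

$$(1+\delta Q(1))f_m(p^\delta)=f_m(p)+\delta\sum_{l=0}^rv_{m-l}\beta_l.\tag{6}$$

These yield a strict form of Theorem 2.3.

**Lemma 3.2** *Let $p\ne q$ be in $\mathcal D$. Let the blocks of $q-p$ have signs $s_1,\dots,s_r$, and put $s_0=-s_1$.*

*(a) If $m_1<\dots<m_r$ and $0<T_{m_l}(p)<1$ for all $l$, then $s_l(T_{m_l}(q)-T_{m_l}(p))>0$ for some $l$.*

*(b) If $m_0<\dots<m_r$, $f_{m_l}(p)>0$ for all $l$, and $c>0$, then $s_l(cf_{m_l}(q)-f_{m_l}(p))>0$ for some $l$.*

**Proof:** Take the free system at $p$ given by $q$. Let $M=(v_{m_j-l})_{j,l}$, with both indices ranging over $1,\dots,r$ in (a) and over $0,\dots,r$ in (b). By (F2), $M$ is TN.

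We show that $M$ is nonsingular. Write $V(z)=Cz^a\prod_{i=1}^d(1+b_iz)$, with $C>0$ and all $b_i>0$. The vector $p$ has at least $a$ ones and at most $a+d+r$ nonzero entries. In both cases the hypotheses therefore give $0\le m_l-l-a\le d$ for every $l$. Let $\mu$ be the partition with parts $m_l-l-a$. By the dual Jacobi–Trudi identity (Macdonald, 1995, Section I.3), $\det M$ is a positive multiple of the Schur polynomial of the conjugate of $\mu$, evaluated at $b_1,\dots,b_d$. The conjugate has at most $d$ parts, so $\det M>0$.

By Cramer's rule, $(-1)^{j+l}(M^{-1})_{lj}\ge0$. Hence the solution of $M\beta=(s_j)_j$ satisfies $s_l\beta_l\ge0$.

Suppose the conclusion fails, and use this $\beta$ in (5) or (6). In case (a), $T(q)-T(p^\delta)$ contains $A(r,-s_r)$. In case (b), $cf(q)-(1+\delta Q(1))f(p^\delta)$ contains $A(r+1,-s_r)$. By Theorem 2.3, $q-p^\delta$ contains $A(r,-s_r)$. This is impossible for small $\delta$, because $q-p^\delta$ has the same signs as $q-p$. ∎

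We now describe the extremal vectors. Read $p$ from $p_n$ to $p_1$. A *group* is a possibly empty run of consecutive equal entries.

- The vector $p$ is *upper of order $k$* if it consists of $k$ groups, each even-numbered group having at most one entry. If $k$ is even, any number of ones may follow.
- The vector $p$ is *lower of order $k$* if it consists of any number of zeros and then $k$ groups, each odd-numbered group having at most one entry. If $k$ is odd, any number of ones may follow.

These shapes are familiar from extremal problems for power sums (Ursell, 1959; Acevedo et al., 2023). They play the role of the principal representations in the moment problem (Karlin and Studden, 1966).

**Lemma 3.3** *If there is no free system of type $A(k+1,+)$ at $p$, then $p$ is upper of order $k$. If $p$ is upper of order $k$, then $q-p$ does not contain $A(k+1,+)$ for any $q\in\mathcal D$. The same statements hold with "lower" and $A(k+1,-)$.*

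**Proof:** Scan from $p_n$ to $p_1$, alternating two steps. In an up step, remove the longest constant run at the end of the remaining vector and select its smallest index with sign $+$. If that run consists of ones, stop without selecting. In a down step, remove the next entry and select its index with sign $-$.

Start with an up step in the upper case. In the lower case, remove the zeros and start with a down step. The selected indices form a free system, so there are at most $k$ of them. The removed pieces are the required groups. A final run of ones is either the next group or, if $k$ groups have been used, the permitted extra run.

Conversely, let $p$ be upper, and suppose $q-p$ has the signs $+,-,+,\dots$ at $k+1$ indices, in scanning order. Within a group, $q-p$ is nondecreasing in this order, so a $+$ cannot be followed by a $-$. Even-numbered groups hold at most one index. By induction, the $l$th index lies in group $l$ or later. The last index therefore lies among the extra ones. Then $k$ is even and its sign is $+$, which is impossible. In the lower case, the first sign $-$ cannot occur among the zeros, and the same induction applies with the parities exchanged. ∎

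**Theorem 3.4** *Let $k\ge1$, and consider either of the following settings.*

*(a) Let $1\le m_1<\dots<m_k\le n$ and $\tau_1,\dots,\tau_k\in(0,1)$. Put $y_m(p)=T_m(p)$.*

*(b) Let $0\le m_0<\dots<m_k\le n$ include two consecutive integers, and let $\tau_1,\dots,\tau_k>0$. Put $y_m(p)=f_m(p)/f_{m_0}(p)$, defined when $f_{m_0}(p)>0$.*

*Suppose $\mathcal F=\{p\in\mathcal D: y_{m_l}(p)=\tau_l,\ 1\le l\le k\}$ is nonempty. Then it contains exactly one upper vector $p^+$ and exactly one lower vector $p^-$ of order $k$. For all $p\in\mathcal F$ and $0\le m\le n$,*

$$(-1)^{\kappa(m)}y_m(p^-)\le(-1)^{\kappa(m)}y_m(p)\le(-1)^{\kappa(m)}y_m(p^+),\tag{7}$$

*where $\kappa(m)$ is the number of listed indices $m_l$ that exceed $m$.*

**Proof:** The set $\mathcal F$ is compact. This is clear in (a). In (b), log-concavity bounds $y_m(p)$ by the geometric sequence through the two consecutive prescribed values. Hence $1/f_{m_0}(p)=\sum_my_m(p)$ is bounded on $\mathcal F$, and $\mathcal F$ is closed.

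By Lemma 3.2, with $c=f_{m_0}(p)/f_{m_0}(q)$ in (b), the difference of two distinct points $p,q\in\mathcal F$ has at least $k+1$ blocks.

Choose $p^+\in\mathcal F$ by maximizing $p_n$, then $p_{n-1}$, and so on. Suppose there is a free system of type $A(k+1,+)$ at $p^+$. Require the sum in (5), or in (6), to vanish at each listed index. These equations form a TN matrix with one more column than rows. Such a matrix has a nonzero null vector with $s_l\beta_l\ge0$. This follows from Cramer's rule when all minors are positive, and in general from (F3) by taking a limit of unit null vectors.

Lemma 3.1 then gives $p^\delta\in\mathcal F$. If $p^\delta=p^+$, then $Q(1)=0$, by construction in (a) and by (6) at $m_0$ in (b). Equation (4) would then give $QV=0$, which is false. So $p^\delta-p^+$ has at least $k+1$ blocks, and all $k+1$ selected entries have moved. The last of them has increased, contrary to the choice of $p^+$. By Lemma 3.3, $p^+$ is upper.

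Let $p\in\mathcal F$ with $p\ne p^+$. Then $p-p^+$ has at least $k+1$ blocks and does not contain $A(k+1,+)$. Hence the blocks of $p^+-p$ have exactly the signs $A(k+1,+)$. By Lemma 3.3, $p$ is not upper, which proves uniqueness.

Now let $m$ be an index that is not listed. If $y_m(p)$ and $y_m(p^+)$ both lie in $\{0,1\}$ in (a), they are equal, because tails are monotone and $0<\tau_1<1$. If both vanish in (b), they are also equal. Otherwise, apply Lemma 3.2 to the listed indices together with $m$, exchanging $p$ and $p^+$ if necessary. The strict inequality can hold only at $m$, where it reads

$$(-1)^{\kappa(m)}\big(y_m(p^+)-y_m(p)\big)>0.$$

The argument for $p^-$ is the same, with minimization in place of maximization. ∎

The bounds in (7) are best possible, since $p^+$ and $p^-$ belong to $\mathcal F$, and the same two vectors serve for every $m$. For example, suppose two tail probabilities are prescribed in $(0,1)$. Then all later tail probabilities are maximized by one law, that of an integer plus a Bernoulli variable plus an independent binomial variable.

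Every nonzero real-rooted polynomial of degree at most $n$ with nonnegative coefficients is a multiple of some $G_p$. Part (b) is therefore a sharp Newton inequality of order $k$, and $k=1$ gives the inequalities of Newton and Maclaurin. The case $m_l=l$ amounts to prescribing the first $k$ power sums of the odds $p_i/(1-p_i)$, which is the classical setting cited above. Part (b) allows gaps among the prescribed coefficients.

Tang and Tang (2019) note that no simple necessary and sufficient condition is known for the stochastic ordering of two Bernoulli sums. The criterion of Boland, Singh and Cukic (2002) for constant $q$ extends as follows.

**Corollary 3.5** *Let $p,q\in\mathcal D\cap(0,1)^n$, and suppose $p-q$ does not contain $(+,-,+)$. Then $T_m(p)\ge T_m(q)$ for all $m$ if and only if*

$$\prod_i(1-p_i)\le\prod_i(1-q_i)\qquad\text{and}\qquad\prod_ip_i\ge\prod_iq_i.$$

**Proof:** The two conditions are the cases $m=1$ and $m=n$. Suppose they hold, but $T_m(p)<T_m(q)$ for some $1<m<n$. The block signs of $p-q$ form a consecutive part of $(-,+,-)$. The corresponding part of the thresholds $(1,m,n)$ contradicts Lemma 3.2(a), with $p$ and $q$ exchanged. ∎

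## 4 Crossing Bound for Gamma Sums Using Pólya Frequency Densities

Let $\gamma_1,\gamma_2,\dots$ be independent, with density $\phi(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$ on $x>0$, where $\alpha>0$. For a real vector $\theta$, let $Z_\theta=\sum\theta_i\gamma_i$ and $R_\theta(x)=P\{Z_\theta>x\}$. Sign patterns of a function are read along increasing sequences of points.

A density $g$ is $\mathrm{PF}_r$ if the matrix $(g(x_j-y_l))$ is $\mathrm{TN}_r$ for all increasing sequences $(x_j)$ and $(y_l)$. This property is preserved by convolution and by nonzero scaling, and normal densities have it for every $r$. The density $\phi$ is $\mathrm{PF}_r$ if $\alpha$ is an integer or $\alpha\ge r-1$ (Karlin, 1964, 1968).

**Theorem 4.1** *Let $k\ge1$.*

*(a) Suppose $\alpha$ is an integer or $\alpha\ge k$. Let $\theta,\eta\in\mathbb R^n$ be nondecreasing, and let $r\le k+1$. If $R_\theta-R_\eta$ contains $A(r,s)$, then so does $\theta-\eta$. In particular, if $S(\theta-\eta)\le k$, the tails cross at most $S(\theta-\eta)$ times.*

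*(b) Suppose $\alpha<k$ is not an integer. Then there are nondecreasing positive vectors $\theta,\eta\in\mathbb R^{k+2}$ with $S(\theta-\eta)\le k$ whose tails cross at least $k+1$ times.*

**Proof:** (a) Add to $Z_\theta$ an independent centered normal variable of variance $\varepsilon^2$. Let $g$ and $R^\varepsilon_\theta$ be the density and the tail of the result. Then $g$ is $\mathrm{PF}_r$. Size-biasing $\gamma_i$ adds an independent standard exponential variable $\xi$, so

$$\frac{\partial R^\varepsilon_\theta(x)}{\partial\theta_i}=\alpha\,\mathbf E\,g(x-\theta_i\xi).\tag{8}$$

For $\theta_i\ne0$, the right side is $\alpha\int g(x-y)K(y,\theta_i)\,dy$, where

$$K(y,t)=|t|^{-1}e^{-y/t}\mathbf 1\{y/t>0\}.$$

The kernel $K$ is block diagonal, with one block for each sign of $t$. Each block is TN, because the kernel $e^{yv}$ is TN and $v=-1/t$ increases on each half-line. By the integral form of the Cauchy–Binet formula, the Jacobian of $\theta\mapsto(R_\theta^\varepsilon(x_j))_j$ is $\mathrm{TN}_r$ for increasing $(x_j)$ and nondecreasing $\theta$. Zero weights are covered by continuity.

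By right continuity, a sign pattern of $R_\theta-R_\eta$ can be realized at nonzero points. It then persists for small $\varepsilon$, and Lemma 2.1 applies.

(b) For positive weights, the characteristic function of $Z_\theta+\theta_i\xi$ is integrable, locally uniformly in $\theta$. We may therefore remove the normal variable from (8). This shows that $\partial R_\theta/\partial\theta_i$ is $\alpha$ times the density of $Z_\theta+\theta_i\xi$.

For a small $\varepsilon>0$, take $\theta=(\varepsilon,2\varepsilon,\dots,(k+1)\varepsilon,1)$. Let $h$ be the density with Laplace transform

$$\hat h(\lambda)=\prod_{l=1}^{k+1}(1+l\lambda)^{-\alpha-1}.$$

By Fourier inversion, $h\in C^k(\mathbb R)$. Shifting the contour shows that $h,\dots,h^{(k)}$ decay exponentially. Put $h_\varepsilon(x)=h(x/\varepsilon)/\varepsilon$, $g_\varepsilon=\phi*h_\varepsilon$ and $D=d/dx$. Comparing Laplace transforms gives

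$$\frac{\partial R_\theta}{\partial\theta_i}=\alpha\prod_{l\le k+1,\ l\ne i}(1+l\varepsilon D)\,g_\varepsilon,\qquad 1\le i\le k+1.$$

These $k+1$ polynomials in $D$ span all polynomials of degree at most $k$. So, for each such polynomial $Q$, the function $Q(D)g_\varepsilon$ is the derivative of $R_\theta$ in some direction $\beta\in\mathbb R^{k+1}\times\{0\}$. Any such $\beta$ has $S(\beta)\le k$. It suffices to find $Q$ and $\varepsilon$ for which $Q(D)g_\varepsilon$ changes sign at least $k+1$ times, since we can then take $\eta=\theta+\delta\beta$ with $\delta$ small.

On $x>0$, we have $(D+1)^j\phi=(\alpha-1)\cdots(\alpha-j)\,x^{-j}\phi$, and none of these coefficients vanishes. Hence there is a monic $Q$ of degree $k$ such that $Q(D)\phi$ is a nonzero multiple of

$$x^{-k}(x-1)\cdots(x-k)\,\phi(x).$$

For fixed $x>0$, $Q(D)g_\varepsilon(x)\to Q(D)\phi(x)$ as $\varepsilon\to0$. To see this, split $\phi$ into a smooth function with bounded derivatives and an integrable function supported in $[0,x/2]$. The first part gives the limit, and the second contributes $o(1)$ by the exponential decay. Thus, for small $\varepsilon$, $Q(D)g_\varepsilon$ alternates in sign at $\frac12,\frac32,\dots,k+\frac12$.

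There is a further sign change near zero. For fixed $y>0$, a change of variables gives

$$\varepsilon^{k+1-\alpha}\,(Q(D)g_\varepsilon)(\varepsilon y)\longrightarrow u(y)=\frac1{\Gamma(\alpha)}\int_0^yv^{\alpha-1}h^{(k)}(y-v)\,dv.$$

The Laplace transform of $u$ is $\lambda^{k-\alpha}\hat h(\lambda)$. It is positive, so $u$ takes a positive value. It tends to zero as $\lambda\downarrow0$, whereas the transform of a nonnegative function is nonincreasing. So $u$ also takes a negative value. For small $\varepsilon$, this gives a sign change of $Q(D)g_\varepsilon$ in $(0,\frac12)$, and hence at least $k+1$ in all. ∎

In particular, the bound holds for every $k$ for Hermitian forms in standard complex normal variables, where $\alpha=1$. It fails for every $k\ge1$ for real quadratic forms, where $\alpha=\frac12$. The case $k=1$ is close to the theorem of Yu (2017) and has the same threshold. Majorization allows the weights to cross several times, so Theorem 4.1 does not contain that result.

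Kochar and Xu (2012) compared the skewness of gamma sums in the star order, which involves one crossing. Control of two crossings gives a comparison in the stronger convex transform order.

**Corollary 4.2** *Let $\alpha=1$ or $\alpha\ge2$. Let $\theta,\eta$ be positive vectors such that $\theta_i$ and $\eta_i/\theta_i$ are nondecreasing in $i$. Then the increasing function $\psi$ on $(0,\infty)$ for which $\psi(Z_\theta)$ has the law of $Z_\eta$ is convex.*

**Proof:** Otherwise, $\psi(x)-cx-b$ contains $(-,+,-)$ for some $c>0$ and some real $b$. Then so does $x\mapsto P\{Z_\eta>x\}-P\{cZ_\theta+b>x\}$. Put $N$ zeros in front of $\eta$, and $N$ entries $b/(N\alpha)$ in front of $c\theta$. For large $N$, both vectors are nondecreasing, and the difference of their tails contains $(-,+,-)$ by the law of large numbers. The difference of the vectors consists of a constant run, then nonpositive entries, then nonnegative entries. It does not contain $(-,+,-)$, which contradicts Theorem 4.1(a) with $k=2$. ∎
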